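# Seriation from Polylogarithmically Many Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real symmetric $n\times n$ matrix that can be permuted into Robinson form. We show that such a permutation can be found, with high probability, from $O(\log^3 n)$ products $Aq$. The vectors $q$ are random, have $O(\log n)$-bit integer entries, and are all chosen in advance. Decoding takes $O(n\log^4 n)$ operations, and $O(n^2)$ more yield the PQ-tree of all solutions. Nothing is assumed about ties, sparsity or eigenvalue gaps. Well-posed seriation can therefore be done in nearly linear time whenever multiplication by $A$ can. For polynomially bounded integer entries, it can also be done in one pass over a stream of updates, using $O(n\log^4 n)$ bits. The promise that a solution exists matters: testing it in one pass requires $\Omega(n^2)$ bits.

## 1. Introduction.

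Seriation asks for an arrangement of $n$ items on a line in which similar items are close together. The data form a symmetric matrix $A$. An ordering is *consistent* if the entries of the reordered matrix never increase on moving away from the diagonal. A matrix that has a consistent ordering is called *pre-R*, after Robinson [17].

Atkins, Boman and Hendrickson [2] proved that all consistent orderings can be found by sorting a Fiedler vector and recursing on ties. Their method has an advantage over combinatorial algorithms such as [4, 13, 16]: its dominant step needs only products $Aq$. That step therefore applies to matrices that are never written down, such as the matrix $CC^t$ of the consecutive ones problem. They left its complexity open. Assuming that $O(\sqrt n)$ Lanczos iterations produce a usable eigenvector, and allowing for $n$ levels of recursion, their count is $O(n^{1.5})$ products. Reading $A$ column by column takes $n$ products, and we know of no $o(n)$ bound that holds for all pre-R matrices.

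We show that the number of products needed is polylogarithmic, and that they need not be adaptive. There is a random integer matrix $Q$ with $O(\log^3 n)$ columns such that, for every pre-R matrix $A$, a consistent ordering can be read from $Q$ and the *sketch* $AQ$ in nearly linear time, with high probability (Theorem 5.1). The sketch also determines all the other consistent orderings (Theorem 5.2). By comparison, Lanczos iteration from a random start needs $\Omega(\sqrt n)$ steps even to sort a path (Proposition 6.1).

The sketch is far too small to determine $A$, since Robinson matrices have $\Theta(n^2)$ free parameters. This separates our problem from the recovery of structured matrices from products [7], and from the reconstruction of graphs in small classes from short messages [15]. Matrix–vector complexity is studied in general in [18]. Seriation from noisy queries to single entries, for strictly monotone matrices, is studied in [6].

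Our algorithm is a quicksort. Its structural basis is that one row of $A$, together with any spanning forest of a certain signed graph, tells us all the ways to divide the items into those left and right of that row's item. Pivoting on an item is used by Carmona, Chepoi, Naves and Préa [5], and related connectivity conditions appear in Laurent, Seminaroti and Tanigawa [14]. To find the forest we use the cancellation technique of Ahn, Guha and McGregor [1] and standard $\ell_0$-sampling [9]. Auza and Lee [3] found spanning forests with polylogarithmically many adaptive products. The new points are the reduction of seriation to such forests, and a way to obtain the pivot rows of all subproblems from one fixed sketch.

The algorithm computes no eigenvector, and we claim nothing about its output on inconsistent data.

Section 2 collects definitions and sampling tools. The structural theorem is proved in §3, and §4 extracts its input from a sketch. The algorithm is analyzed in §5. Applications and lower bounds follow in §6, and open problems in §7.

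## 2. Mathematical background.

Let $V=\{1,\dots,n\}$ with $n\ge2$. We work with a real symmetric matrix $D$ whose off-diagonal entries are $d_{xz}=-a_{xz}$. Its diagonal is arbitrary and unknown, so $D$ may be $-A$ or the Laplacian of $A$. An ordering $\prec$ of $V$ is consistent if

$$d_{xz}\ge\max(d_{xy},d_{yz})\qquad\text{whenever }x\prec y\prec z. \tag{1}$$

An *interval* is a set of consecutive items. An ordered partition of $V$ is *feasible* if some consistent ordering lists its blocks one after another.

**Lemma 2.1.** *Let $X$ be an interval of a consistent ordering.*

1. *Along $X$, the function $x\mapsto d_{zx}$ is non-decreasing if $z$ is left of $X$, and non-increasing if $z$ is right of $X$.*
2. *Rearranging $X$ gives a consistent ordering if and only if the new order satisfies (1) within $X$ and preserves the monotonicity in part 1.*

*Such rearrangements of disjoint intervals can be made simultaneously.*

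*Proof.* Part 1 and the necessity in part 2 are instances of (1). For sufficiency, only triples with exactly two items $x,x'$ in $X$ need attention. Let $z$ be the third item, and let $x'$ be the farther from $z$ in the new order. Monotonicity gives $d_{zx'}\ge d_{zx}$. The old ordering gives $\max(d_{zx},d_{zx'})\ge d_{xx'}$. So (1) holds. The conditions on one interval do not involve the internal order of another, which proves the last assertion. □

An ordering is consistent exactly when every set $\{z\}\cup\{x:d_{zx}\le t\}$ is an interval. Hence the consistent orderings of a pre-R matrix are the leaf orders of a *PQ-tree* [4]. In such a tree the children of a P-node may be permuted freely. A Q-node has at least three children, whose order may only be reversed.

We next describe the columns of $Q$. Fix an integer $N$, which will be a power of $n$. A *probe of rate $p$* consists of a random *mask* $S\subseteq V$, containing each item independently with probability $p$, and independent uniform *multipliers* $r_z\in\{1,\dots,N\}$. It contributes three vectors $q^0,q^1,q^2$. These vanish outside $S$, and at $z\in S$ they equal $1$, $z$ and $r_z$ respectively. A *ladder* is a list of independent probes of rates $2^{-j}$, for $1\le j\le\lceil\log_2n\rceil+1$.

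For $1\le s\le n$, let $p(s)$ be the rate in a ladder with $1/4<s\,p(s)\le1/2$. A mask of rate $p=p(s)$ meets a given $s$-element set in exactly one item with probability

$$sp(1-p)^{s-1}\ge sp(1-sp)\ge 3/16, \tag{2}$$

and that item is then uniform in the set.

**Lemma 2.2.** *Fix a real vector $v$ and a real matrix $G$.*

1. *From the inner products of $v$ with the vectors of a probe, we can test whether $v$ has exactly one nonzero entry on $S$, and if so find its position and value.*
2. *From the numbers $q^tGq'$, where $q$ and $q'$ range over two independent probes, we can do the same for $G$ on $S\times S'$.*
3. *If $G\neq0$, then with probability at least $1/30$ some pair of probes from two independent ladders isolates one nonzero entry of $G$.*

*Given the masks, each test errs with probability at most $2/N$.*

*Proof.* For part 1 put $\alpha=v^tq^0$. Accept if $\alpha\ne0$, the number $i=v^tq^1/\alpha$ belongs to $S$, and $v^tq^2=\alpha r_i$. If there is exactly one nonzero entry, this returns its position $i$ and value $\alpha$. If there is none, it rejects. If there are two or more, $v^tq^2-\alpha r_i$ is a nonzero linear form in the multipliers, and it vanishes with probability at most $1/N$.

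For part 2 put $\alpha=(q^0)^tGq'^0$, $i=(q^1)^tGq'^0/\alpha$ and $j=(q^0)^tGq'^1/\alpha$. Accept if $\alpha\neq0$, $(i,j)\in S\times S'$ and $(q^2)^tGq'^2=\alpha r_ir'_j$. The same argument applies with a polynomial of degree two, by the Schwartz–Zippel lemma.

For part 3 apply (2) first to the set of nonzero rows, and then to the support of the isolated row. The probability is at least $(3/16)^2>1/30$. □

We count arithmetic operations, comparisons and the rounding of a number in $[1,n]$ at unit cost. If $D$ has integer entries of absolute value at most $W$, all numbers used have $O(\log(nW))$ bits.

The plan is to maintain a feasible ordered partition, and to split each block at a random pivot. This requires knowing which items may go to the left of the pivot.

## 3. The key theorem.

Throughout this section, $\prec$ is an unknown consistent ordering, $Y$ is an interval, $y\in Y$ is the *pivot*, and $Y'=Y\setminus\{y\}$. The *side* of an item $x\ne y$ is $\sigma(x)=-1$ if $x\prec y$, and $\sigma(x)=+1$ otherwise. For $x\in Y'$ put $h_x=d_{xy}$, and define a row vector $b_x$ by

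$$b_{xz}=\begin{cases}d_{xz}-\max(h_x,h_z),&z\in Y',\\ 0,&z=y,\\ d_{xz}-d_{yz},&z\notin Y.\end{cases}$$

By (1), for $z\neq x,y$ we have $b_{xz}\le0$ when $x$ and $z$ are on the same side, and $b_{xz}\ge0$ when they are on opposite sides. Thus

$$b_{xz}\ne0\quad\Longrightarrow\quad\sigma(x)\sigma(z)=-\operatorname{sign}b_{xz}. \tag{3}$$

The *link graph* $\Gamma$ has vertex set $Y'\cup\{*\}$. Distinct $x,z\in Y'$ are adjacent if $b_{xz}\neq0$. An item $x$ is adjacent to $*$ if $b_{xz}\ne0$ for some $z\notin Y$, called a *witness*. A *labelled spanning forest* consists of a spanning tree of each component of $\Gamma$, the value $b_{xz}$ for each of its edges, and a witness for each of its edges at $*$.

**Theorem 3.1.** *Suppose we are given the sides of the items outside $Y$, the numbers $h_x$ up to a common additive constant, and a labelled spanning forest $F$. In $O(|Y|\log|Y|)$ operations we can partition $Y'$ into classes $C_1,\dots,C_t$, at most one of them* fixed *and the others* free*, with the following properties.*

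1. *We know $\sigma$ on the fixed class, and we know $\sigma$ up to one common sign on each free class.*
2. *Choose any signs $\varepsilon_1,\dots,\varepsilon_t$, with $\varepsilon_a=1$ if $C_a$ is fixed. Then $Y$ can be rearranged to give a consistent ordering in which each $x\in C_a$ has side $\varepsilon_a\sigma(x)$.*

The classes can be larger than the components of $\Gamma$. For example, let $x\prec y\prec z\prec w$ with

$$d_{xy}=1,\qquad d_{xz}=d_{yz}=2,\qquad d_{yw}=d_{zw}=3,\qquad d_{xw}=4.$$

Then $z$ is isolated in $\Gamma$, but every consistent ordering puts it on the same side of $y$ as $w$.

To capture such constraints, keep only those edges $xz$ of $F$ that lie in $Y'$ and have $b_{xz}<0$. Call the resulting components of $Y'$ *segments*. By (3), each segment lies on one side of $y$. For a segment $K$, let $\ell(K)=\min_{x\in K}h_x$. Let $u(K)$ be the largest of

- the numbers $h_x$ for $x\in K$;
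- the numbers $d_{xw}$ for edges $xw$ of $F$ with $x\in K$, $w\in Y'$ and $b_{xw}>0$;
- $+\infty$, if $F$ joins $K$ to $*$.

Since $d_{xw}=b_{xw}+\max(h_x,h_w)$, we know all these values up to the common additive constant. We will only compare them with each other.

**Lemma 3.2.** *Let $K$ and $K'$ be segments on the same side of $y$, in different components of $\Gamma$. Then one of them lies entirely between $y$ and the other. If $K$ is the nearer to $y$, then $u(K)\le\ell(K')$.*

*Proof.* Suppose $z\in K'$ lies between two items of $K$. Then it lies between the ends $x,x'$ of an edge with $b_{xx'}<0$, where $x'$ is the farther from $y$. By (1),

$$d_{zx'}\le d_{xx'}<h_{x'}=\max(h_z,h_{x'}).$$

So $z$ and $x'$ are adjacent in $\Gamma$, a contradiction. The same holds with $K$ and $K'$ exchanged, which proves the first assertion.

Now let $K$ be the nearer segment, and take $x\in K$ and $z\in K'$. We check the three contributions to $u(K)$.

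First, $h_x\le h_z$ by (1).

Second, let $xw$ be an edge of $F$ in $Y'$ with $b_{xw}>0$. Then $w$ is on the other side of $y$, and it is not adjacent to $z$. Hence

$$h_w<d_{wx}\le d_{wz}=\max(h_w,h_z),$$

which gives $d_{wx}\le h_z$.

Third, suppose $x$ is adjacent to $*$ with witness $w$. The function $d_{w\,\cdot}$ is monotone on $Y$ and differs at $y$ and $x$, so it also differs at $y$ and $z$. Then $z$ is adjacent to $*$ as well, a contradiction. □

Say that two segments *overlap* if $\ell(K)<u(K')$ and $\ell(K')<u(K)$. By Lemma 3.2,

$$\text{overlapping segments in different components of }\Gamma\text{ lie on opposite sides.} \tag{4}$$

*Proof of Theorem 3.1.* The proof has three stages.

**Stage 1: the classes.** Sort the segments as $K_1,K_2,\dots$, lexicographically by $(\ell,u)$. Start a new class at $K_i$ whenever $u(K_j)\le\ell(K_i)$ for all $j<i$. Otherwise add $K_i$ to the current class. By construction,

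$$u(K)\le\ell(K')\qquad\text{if }K\subseteq C_a,\ K'\subseteq C_b,\ a<b. \tag{5}$$

In particular, overlapping segments belong to the same class.

Two segments joined by an edge $xw$ of $F$ overlap, because $d_{xw}>\max(h_x,h_w)$. All segments joined to $*$ have $u=\infty$, so they belong to the last class. Hence the items of each component of $\Gamma$ lie in a single class. We call the last class fixed if $*$ is not isolated.

Suppose $K_i$ does not start a class. Choose $j<i$ with $u(K_j)$ largest. Then $u(K_j)>\ell(K_i)$. Also $\ell(K_j)<u(K_i)$. Indeed, otherwise $\ell(K_j)=\ell(K_i)=u(K_i)<u(K_j)$, contrary to the sorting. So $K_j$ overlaps $K_i$, and these pairs form a spanning tree on the segments of each class.

Rule (3) along $F$ gives the relative sides within each component, and the actual sides in the component of $*$. Rule (4), applied to the pairs just found, relates the different components in a class. This proves part 1, within the stated time.

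**Stage 2: distances between classes.** Let $W_a=\{y\}\cup C_1\cup\dots\cup C_a$, and let $z\in C_b$ with $b>a$. We claim that for distinct $x,x'\in W_a$,

$$d_{xz}=h_z\qquad\text{and}\qquad d_{xx'}\le h_z. \tag{6}$$

The equality is immediate for $x=y$. For other $x$ it follows from $b_{xz}=0$ and the inequality $h_x\le h_z$, which is part of (5).

The inequality in (6) is clear if one of $x,x'$ is $y$. It is also clear if they are on the same side, since then $d_{xx'}\le\max(h_x,h_{x'})$. So let them be on opposite sides, with $z$ on the side of $x'$.

If $z$ is beyond $x'$, then $d_{xx'}\le d_{xz}=h_z$.

Otherwise let $K'$ be the segment of $x'$, and $K$ that of $z$. Lemma 3.2 and (5) give

$$u(K)\le\ell(K')\le u(K')\le\ell(K)\le u(K).$$

Thus $\ell(K')=u(K')$. Any edge of $F$ leaving $K'$ would make $u(K')>\ell(K')$, so $K'$ is a whole component of $\Gamma$. It does not contain $x$, and therefore $d_{xx'}=\max(h_x,h_{x'})\le h_z$. This proves (6).

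**Stage 3: the rearrangement.** We order $W_0=\{y\},W_1,\dots,W_t=Y$ in turn. To order $W_a$, list $C_a\cup\{y\}$ according to $\prec$, and reverse the list if $\varepsilon_a=-1$. Then substitute the ordered set $W_{a-1}$ for $y$.

We check (1) on $W_a$. Triples inside $W_{a-1}$ are covered by induction. By the equality in (6), a triple with at most one item in $W_{a-1}$ has the same values as a triple of $C_a\cup\{y\}$. A triple with two items in $W_{a-1}$ has its third item $z$ at one end, and (6) gives (1) directly.

Finally let $w\notin Y$. For every $x$ in a free class we have $d_{wx}=d_{wy}$. The fixed class, if present, is inserted last and is not reversed. So $d_{w\,\cdot}$ keeps its monotonicity along $Y$, and Lemma 2.1 completes the proof. □

Theorem 3.1 needs the pivot's row and a spanning forest. We now obtain both from vectors chosen before the block or its pivot is known.

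## 4. Removing the restrictions.

In this section $X$ is an interval of a consistent ordering, with $|X|\ge2$. For each item outside $X$, we know whether it is to the left or the right of $X$. All ladders are independent of $X$ and of the ordering, and we know $Dq$ for each of their vectors $q$. For now we assume that no test errs. The errors are accounted for in §5.

We cannot recover the pivot's row on all of $X$, because entries in columns outside $X$ may obscure it. However, an item for which this happens can usually be placed by using one of those columns.

**Lemma 4.1.** *There is a procedure, using $O(\log n)$ ladders and $O(|X|\log^2n)$ operations, that either gives up or returns*

- *a pivot $y$ and an interval $Y$ with $y\in Y\subseteq X$;*
- *the numbers $\tilde h_x=d_{xy}-d_{yy}$ for $x\in Y'$;*
- *the side of every item of $X\setminus Y$.*

*For each $y\in X$, it returns the pivot $y$ with probability at least $3/(80|X|)$.*

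*Proof.* In the first ladder take the probe of rate $p=p(|X|)$, with mask $S$. Give up unless $S\cap X$ is a single item $y$. By (2), each $y\in X$ is selected with probability at least $3/(16|X|)$.

For $x\in X\setminus\{y\}$, let $v^x$ be row $x$ of $D$ minus row $y$. We know $(v^x)^tq=(Dq)_x-(Dq)_y$ for every sketch vector $q$. Define

$$\Delta(x)=\{z\notin X:\ d_{xz}\ne d_{yz}\},\qquad Y=\{y\}\cup\{x\in X\setminus\{y\}:\ \Delta(x)\cap S=\emptyset\}.$$

By Lemma 2.1, the sets $\Delta(x)$ grow under inclusion as $x$ moves away from $y$ on either side. Hence $Y$ is an interval.

To decide whether $x\in Y$, test whether

$$(v^x)^tq^2-r_y\,(v^x)^tq^0=\sum_{z\in S\setminus\{y\}}v^x_z\,(r_z-r_y)$$

is zero. This linear form in the multipliers vanishes identically exactly when $x\in Y$, so the test errs with probability at most $1/N$. For $x\in Y'$ we obtain $\tilde h_x=(v^x)^tq^0$.

For each $x\in X\setminus Y$, apply Lemma 2.2(1) to $v^x$ with every probe of the remaining ladders. If this finds some $z\in\Delta(x)$, then (1) gives

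$$\sigma(x)=-\sigma(z)\operatorname{sign}v^x_z.$$

Give up if no such $z$ is found for some $x$.

It remains to bound the probability of giving up once $y$ has been selected. Let $Z$ be the union of those sets $\Delta(x)$ that have fewer than $|X|$ elements. Since these sets form two chains, $|Z|<2|X|$. The set $Z$ is determined by $y$ and is disjoint from $X$. So, given $S\cap X=\{y\}$, the mask misses $Z$ with probability at least

$$(1-p)^{2|X|}\ge(1-p|X|)^2\ge1/4.$$

In that event every $x\in X\setminus Y$ has $|\Delta(x)|\ge|X|$. The support of $v^x$ lies in $\Delta(x)\cup X$, so at least half of it lies in $\Delta(x)$. By (2), each remaining ladder finds an element of $\Delta(x)$ with probability at least $3/32$. With $O(\log n)$ ladders, this succeeds for all $x$ with probability at least $4/5$. The product of the three bounds is $3/(80|X|)$. □

**Lemma 4.2.** *Given the output of Lemma 4.1, a labelled spanning forest of $\Gamma$ can be found with $O(\log n)$ further ladders and $O(|Y|\log^3n)$ operations. The failure probability can be made smaller than any prescribed inverse power of $n$.*

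*Proof.* For $x\in Y'$ and any vector $q$, the definition of $b_x$ gives

$$b_xq=(Dq)_x-(Dq)_y-\tilde h_xq_y-\sum_{z\in Y'}(\tilde h_x-\tilde h_z)_+\,q_z, \tag{7}$$

where $s_+=\max(s,0)$. After sorting $\tilde h$, prefix sums evaluate (7) for all $x\in Y'$ in $O(|Y|)$ operations per sketch vector.

We grow a forest in phases, starting with no edges and using two fresh ladders in each phase. Let $U$ be a current tree that does not contain $*$. Let $B_U$ be the $n\times n$ matrix with row $b_x$ for $x\in U$ and all other rows zero. Put $G_U=B_U-B_U^t$.

Because $b$ is symmetric on $Y'\times Y'$, the entries in $U\times U$ cancel, including the diagonal ones. The nonzero entries that remain are $\pm b_{xz}$ with $x\in U$ and $z\notin U$. Each of them gives a labelled edge of $\Gamma$ leaving $U$. Moreover,

$$q^tG_Uq'=\sum_{x\in U}\big(q_x\,(b_xq')-q'_x\,(b_xq)\big)$$

is computable from (7). By Lemma 2.2, if any edge leaves $U$, we find one with probability at least $1/30$. We do this for every such tree $U$, and add the edges found, omitting any that would close a cycle. A phase costs $O(|Y|\log^2n)$ operations.

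Call a tree *unfinished* if it avoids $*$ and some edge of $\Gamma$ leaves it. If $s$ unfinished trees find an edge, the number of unfinished trees falls by at least $s/2$. Its expectation therefore shrinks by a factor of at least $59/60$ in each phase. After $O(\log n)$ phases none remains, with the required probability. The trees are then the components of $\Gamma$. □

## 5. A sketching algorithm for the seriation problem.

The algorithm is shown in Fig. 1. It runs for $T=O(\log n)$ rounds. Each round has its own $O(\log n)$ ladders, which are shared by all blocks. The columns of $Q$ are the vectors of all these ladders.

```
Input:   Q and DQ, where D has a consistent ordering
Output:  a consistent ordering
begin
    P := the partition with the single block V
    for i := 1 : T
        for each block X of P with |X| > 1
(1)         find y, Y and the sides of X \ Y            (Lemma 4.1)
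            if this gives up, leave X unchanged; otherwise
(2)           find a labelled spanning forest           (Lemma 4.2)
(3)           form the classes and their signs          (Theorem 3.1)
(3)           multiply the signs on each free class
                  by an independent random sign
(4)           replace X by its items of sign -1, then {y},
                  then its items of sign +1 (omit empty sets)
    return the items, listed block by block
end
```

Fig. 1. Algorithm **Sketch–Sort**.

**Theorem 5.1.** *Fix $c>0$. There is a random matrix $Q$, with $O(\log^3n)$ columns and integer entries between $0$ and $n^{O(1)}$, with the following property. For every real pre-R matrix $A$ of order $n$, algorithm Sketch–Sort finds a consistent ordering from $Q$ and $AQ$ with probability at least $1-n^{-c}$. It uses $O(n\log^4n)$ operations.*

*Proof.* There are $O(\log^2n)$ ladders of $O(\log n)$ vectors each. By Lemmas 4.1 and 4.2 and Theorem 3.1, a round costs $O(n\log^3n)$ operations.

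We first analyze an *ideal run*, in which no test errs and any incomplete forest is completed free of charge.

The partition is feasible at the start. Suppose it is feasible before a round, and fix a consistent ordering $\prec$ that lists its blocks in order. This choice depends only on earlier rounds. For each block that is split, Theorem 3.1 provides a rearrangement of $Y$ that realizes the chosen signs. By Lemma 2.1 these rearrangements can be made together. So the partition remains feasible.

To measure progress, count the pairs of items that share a block. Consider a block $X$ with $|X|=m+1\geq 2$. Suppose step (1) returns a pivot with $L$ items of $X$ to its left and $R$ to its right in $\prec$.

Divide $X\setminus\{y\}$ into groups. Each free class is one group, and all remaining items form one more. Let $\delta_g$ be the sum of $\sigma$ over group $g$. Then $|\delta_g|\le\max(L,R)$ and $\sum_g|\delta_g|\le m$.

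Let $l$ and $r$ be the sizes of the two new sides. Averaging over the random signs gives

$$\mathbb E\,(r-l)^2=\sum_g\delta_g^2\le m\max(L,R).$$

Since $l+r=m$, it follows that $\mathbb E[lr]\ge m\min(L,R)/4$.

The split separates $m+lr$ pairs. The average of $\min(L,R)$ over the $m+1$ possible pivots is at least $(m-1)/4$. By Lemma 4.1, the expected number of pairs separated in $X$ is therefore at least

$$\frac3{80}\Big(m+\frac{m(m-1)}{16}\Big)\ \ge\ \frac3{640}\binom{m+1}2 .$$

So the expected number of pairs sharing a block shrinks by a factor $1-3/640$ in each round. For a suitable $T=O(\log n)$, all blocks end as single items with probability at least $1-n^{-c}/3$. A feasible partition into single items is a consistent ordering.

The actual run agrees with the ideal run until a test errs or a forest is left incomplete. By Lemma 4.2 and a union bound over blocks and rounds, the second event has probability at most $n^{-c}/3$. The ideal run does not depend on the multipliers, and it makes $O(n\log^4n)$ tests. Each errs with probability at most $2/N$. Taking $N$ to be a large enough power of $n$ bounds the total by $n^{-c}/3$. □

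The spectral algorithm of [2] returns every solution. Three more products let us do the same.

**Theorem 5.2.** *With three more columns in $Q$ and $O(n^2)$ more operations, the PQ-tree of all consistent orderings of a pre-R matrix can be computed with probability at least $1-2n^{-c}$.*

*Proof.* Take the consistent ordering from Theorem 5.1. Call an interval $I$ *reversible* if reversing it preserves consistency. By Lemma 2.1, this holds exactly when $d_{z\,\cdot}$ is constant on $I$ for each $z\notin I$.

Let the three new columns have independent uniform entries in $\{1,\dots,N\}$. Write $\rho_x\in\mathbb R^3$ for their entries at $x$. The sketch gives $\eta_x=\sum_zd_{xz}\rho_z$. Using cross products, define

$$\tau(I)=\Big(\sum_{w\in I}\rho_w\Big)\cdot\Big(\sum_{x\in I}\rho_x\times\eta_x\Big).$$

In the second sum, the terms with $z\in I$ cancel by the symmetry of $D$. Hence

$$\tau(I)=\sum_{\substack{w,x\in I\\ w<x}}\ \sum_{z\notin I}(d_{xz}-d_{wz})\det(\rho_w,\rho_x,\rho_z).$$

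Determinants belonging to distinct triples are linearly independent polynomials. So $\tau(I)$ vanishes identically exactly when $I$ is reversible. Otherwise it vanishes with probability at most $3/N$. Prefix sums evaluate each $\tau(I)$ in constant time. For a large enough $N$, we thus learn all reversible intervals with probability at least $1-n^{-c}$.

Say that two sets *cross* if they meet and neither contains the other. The leaf set of any node of the PQ-tree is reversible. So is the union of any run of consecutive children of a P-node. There are no other reversible intervals. Indeed, reversing an interval that crosses the leaf set of a node breaks that set apart, and a proper run of two or more children of a Q-node cannot be reversed.

Consequently the nodes are exactly the reversible intervals that cross no other reversible interval. An internal node is a P-node exactly when the union of its first two children is reversible. To find the crossings in $O(n^2)$ operations, record the longest reversible interval starting and ending at each position, and take running extrema. □

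## 6. Related problems.

### 6.1. Implicit matrices.

Suppose $A$ is pre-R and a product with $A$ costs $M$ operations. By Theorem 5.1, a consistent ordering can be found with high probability in $O(M\log^3n+n\log^4n)$ operations. This is less than the size of $A$ whenever multiplication is sufficiently fast.

Two examples come from Kendall [11, 12]; see [2, §6]. Let $C$ be a non-negative matrix with $n$ rows and $k$ nonzeros, and suppose some row order makes all its columns unimodal. Then the row orders that do so are exactly the consistent orderings of

$$a_{xz}=\sum_j\min(c_{xj},c_{zj}).$$

For a $(0,1)$-matrix this is the consecutive ones problem, and $A=CC^t$.

Once the nonzeros in each column of $C$ are sorted, prefix sums give $M=O(k+n)$. Both problems are therefore solved in $O(k\log^3n+n\log^4n)$ operations. For consecutive ones, the linear-time algorithm of [4] remains faster. The bounds of [2] were conditional, and for unimodal columns they made no use of the factored form of $A$.

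### 6.2. Streams and parallel computation.

The sketch is linear in $A$. Suppose integer entries are built up by an arbitrary sequence of increments and decrements that does not depend on $Q$, and that they stay polynomially bounded. Then $Q$ and $AQ$ occupy $O(n\log^4n)$ bits, and each update costs $O(\log^3n)$ operations. If the final matrix is pre-R, a consistent ordering is recovered after one pass, with high probability. The intermediate matrices need not be pre-R.

In the consecutive ones problem, inserting or deleting a column $c$ with $s$ ones changes the sketch by $\pm c(c^tQ)$. This costs $O(s\log^3n)$ operations. An erroneous column can thus be withdrawn later, although the other columns were never stored.

Decoding consists of polylogarithmically many sorts, prefix sums and connectivity computations on data of nearly linear size. A pre-R matrix with $m$ nonzeros can therefore be ordered in randomized polylogarithmic parallel time, with $(m+n)\log^{O(1)}n$ work.

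### 6.3. Lower bounds.

We first show that no choice of polynomial lets a standard Krylov iteration approach Theorem 5.1.

**Proposition 6.1.** *Let $L$ be the Laplacian of the $n$-vertex path, let $b$ have independent symmetrically distributed entries, and let $k=\lfloor\sqrt n/4\rfloor$. With probability $1-e^{-\Omega(\sqrt n)}$, no vector in the span of $b,Lb,\dots,L^kb$ is strictly monotone along the path.*

*Proof.* Take $m=\lfloor n/(2k+2)\rfloor$ disjoint windows of $2k+2$ consecutive vertices. For a window with middle vertices $i,i+1$, form the vector

$$g=\big((L^jb)_{i+1}-(L^jb)_i\big)_{0\le j\le k}.$$

It is a linear function of the entries of $b$ in that window. The $m$ vectors are therefore independent and symmetrically distributed.

A strictly monotone vector in the span would place all of them in one open half-space of $\mathbb R^{k+1}$. We use Wendel's argument [19]. Any $m$ hyperplanes through the origin form at most $2\sum_{j\le k}\binom{m-1}j$ regions. Given the vectors up to sign, all $2^m$ sign patterns are equally likely. So the probability is at most $2^{1-m}\sum_{j\le k}\binom{m-1}j$. This is $e^{-\Omega(\sqrt n)}$, because $m\ge(2-o(1))\sqrt n$. □

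Next, a sketch fixed in advance must be random.

**Proposition 6.2.** *For every fixed $Q$ with at most $n-3$ columns, there are two real pre-R matrices that have the same sketch but no common consistent ordering.*

*Proof.* The kernel of $Q^t$ has dimension at least three. Choose $w$ in it, and items $x,y$, with $w_y-w_x=1$. Choose $u\neq0$ in it with $u_x=u_y=0$. Then $E=uw^t+wu^t$ satisfies $EQ=0$, and $e_{yz}-e_{xz}=u_z$ for all $z$.

Place $x$ and $y$ at the origin of the real line. Place the other items at distinct nonzero points, to the left if $u_z>0$ and to the right otherwise. Let $D_0$ be the matrix of distances.

For small $\epsilon>0$, the left-to-right order with $x$ before $y$ is consistent for $D_0+\epsilon E$. The same order with $y$ before $x$ is consistent for $D_0-\epsilon E$. These matrices have the same sketch. If $u_z\ne0$, one of them forces $x$ to be the middle item of $\{x,y,z\}$, and the other forces $y$. □

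Finally, finding an ordering under the promise is much easier than checking the promise.

**Proposition 6.3.** *Consider deciding, with bounded error, whether an integer matrix with entries of size $O(n)$ is pre-R. This requires $\Omega(n^2)$ bits of memory in one pass over a stream of updates. It also requires $\Omega(n/\log n)$ products with vectors of $O(\log n)$-bit integers, even if they are chosen adaptively.*

*Proof.* Let $J$ be the set of pairs $\{i,j\}$ with $|i-j|$ even and at least four. Two players hold $\alpha,\beta\in\{0,1\}^J$. Put

$$d_{ij}=3|i-j|-2\alpha_{ij}-2\beta_{ij},$$

with $\alpha$ and $\beta$ taken to be zero outside $J$.

The smallest off-diagonal entries are exactly those with $|i-j|=1$. They force any consistent ordering to be the natural one or its reverse. That ordering is consistent exactly when no pair has $\alpha_{ij}=\beta_{ij}=1$.

Deciding this is set disjointness, which needs $\Omega(|J|)=\Omega(n^2)$ bits of randomized communication [10]. The players can simulate a one-pass algorithm by sending its memory once. They can simulate each product with $O(n\log n)$ bits. □

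## 7. Open problems and future work.

We do not know the least number of products that suffices. It may be that adaptivity, or a more economical sampler, removes some of the three logarithms.

Iriarte [8] showed that Laplacian eigenvectors also produce transitive orientations of comparability graphs. Can such an orientation be recovered from a sketch of nearly linear size? Our argument does not extend directly, since a pivot in a partial order may be comparable to very few items.

The remaining question is the treatment of errors. Sketch–Sort relies on exact cancellation, whereas an eigenvector can be computed for any data. It would be valuable to know whether polylogarithmically many products can also produce a provably good ordering of a matrix that is only close to pre-R.
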